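# Non-convergence of optimal search controls under every discretization of the uncertain parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency theorems for optimal control with uncertain parameters assume that the optimal controls of the discretized problems have an accumulation point. We show that there are problems for which no choice of nodes and weights meets this hypothesis. The setting is search by a Dubins vehicle, with any prescribed prior density and any analytic detection rate that has negative derivative in the squared range. For every feasible control that is not bang–bang, we construct target trajectories for which it is the unique optimal control, while a fixed $L^1$ ball around it contains no local minimizer for any other prior. The same holds eventually for every convergent quadrature scheme with signed weights. The data are analytic if the control is. Bang–bang controls are the only exceptions. We also give an example with constant-velocity targets and a Beta(4,2) prior whose optimal control is zero. With $M$ Legendre–Gauss–Lobatto nodes and $M$ large, its discretized optimal controls are bang–bang on any fixed proper initial segment of the horizon, with a number of switches of exact order $M^{-11/4}(8M/e)^M$.

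*Keywords:* Optimal control; Computational methods; Parameter uncertainty; Singular control; Search theory

## 1. Introduction

An optimal control problem whose cost is an expectation is usually solved by replacing the expectation with a finite sum. Phelps, Gong, Royset, Walton, and Kaminer (2014) justified this step for a large class of nonlinear problems and integration schemes. Their Theorems 1–3 state that a pointwise accumulation point of the approximate solutions is optimal, that the adjoint variables converge along with it, and that it satisfies a minimum principle. Their Corollary 1 supplies an accumulation point when the approximate controls have uniformly bounded variation.

This paper asks whether these hypotheses can be removed by assuming smooth data and a unique solution, and by choosing the nodes well. We work in the search model that motivated them. Write $\mathbf e(\theta)=(\cos\theta,\sin\theta)$ and $\mathbf n(\theta)=(-\sin\theta,\cos\theta)$. Fix $v,\kappa>0$, and let $\mathcal U$ be the set of measurable functions $u:[0,1]\to[-\kappa,\kappa]$.

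**Problem B.** Minimize over $u\in\mathcal U$ the probability of non-detection

$$J=\int_\Omega j(x,\omega)p(\omega)\,d\omega,\qquad j(x,\omega)=\exp\Big(-\int_0^1\rho\big(|x(t)-y(t,\omega)|^2\big)dt\Big),$$

where

$$\dot x=v\,\mathbf e(\theta),\qquad \dot\theta=u,\qquad x(0)=0,\quad\theta(0)=0.\tag{1}$$

Here $x(t)\in\mathbb R^2$ is the position of the searcher, $y(\cdot,\omega)$ is the path of the target, $p$ is the prior density, and $\rho$ is the detection rate.

Later work obtains convergence of controls under additional conditions. Phelps, Royset, and Gong (2016) treat Monte Carlo sampling, again in terms of accumulation points. Scagliotti (2023) proves strong convergence of minimizers when the cost includes a quadratic control penalty. With a strongly convex penalty, Melnikov and Milz (2024) obtain rates, and Aronna, Machado, and Sierra Fonseca (2026) obtain limit distributions. Without such a penalty, Milz and Walter (2024) bound the control error under a growth condition, with applications to bang–bang control, and Javeed and Milz (2026) prove limit theorems for optimal values.

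On the negative side, optimal controls of infinite variation have been known since Fuller (1960); see Caponigro, Ghezzi, Piccoli, and Trélat (2018). It is also familiar that a particular perturbation can make a singular control oscillate. This leaves open whether a suitable discretization always avoids the difficulty. We know of no earlier search problem for which all discretizations fail.

We construct such problems around every control that is not bang–bang. Section 2 defines the approximations. Section 3 gives a criterion that excludes local minimizers near a given control. The mechanism resembles the buckling of a beam on an elastic foundation: a vehicle that cannot slow down must weave if the integration error rewards a shorter path. In Section 4 we arrange that *every* error in the prior has this effect on a set of times of fixed measure. In Section 5 we determine the exact order of the number of switches in an example with the vehicle, sensor, prior, and quadrature rule of Phelps et al. (2014), and with targets of constant velocity.

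## 2. Discretization of Problem B

The following conditions hold throughout.

**Assumption 1.** The set $\Omega\subset\mathbb R^d$ is compact, $p$ is a continuous probability density on $\Omega$, and $y$ is $C^1$. The function $\rho$ is real-analytic near $[0,\infty)$, with $\rho>0$ and $\rho'<0$.

The Poisson scan model satisfies this assumption. So does a Gaussian detection rate. Assumption 1 implies Assumptions 1–3 of Phelps et al. (2014).

Let $P=p\,d\omega$. For a finite signed measure $\mu$ on $\Omega$, put $J_\mu(x)=\int j(x,\omega)\,d\mu$. A *convergent scheme* is a sequence of measures with the following property.

**Assumption 2.** Each $\mu_M$ is a finitely supported signed measure on $\Omega$, and $\int h\,d\mu_M\to\int h\,dP$ for every continuous $h$.

Nodes and weights satisfying Assumption 4 of Phelps et al. (2014) give a convergent scheme, with mass $\alpha_i^Mp(\omega_i^M)$ at $\omega_i^M$. The nodes and weights may depend on all the data of the problem, including its solution.

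**Problem B$^M$.** Minimize $J_{\mu_M}$ over $u\in\mathcal U$, subject to (1).

**Remark 1.** The measures $\mu_M$ are bounded in norm by the uniform boundedness principle. The convergence in Assumption 2 is therefore uniform over bounded equicontinuous families of functions $h$.

We call $u$ *bang–bang* if $|u|=\kappa$ almost everywhere. We call $u$ a *local minimizer* if, for every $\tilde u\in\mathcal U$, the control $u+s(\tilde u-u)$ costs at least as much as $u$ for all sufficiently small $s>0$. This includes local minimizers in every $L^q$ norm. We write $\|\cdot\|_q$ for the norm of $L^q(0,1)$ and $\operatorname{Var}$ for total variation.

The next lemma is standard. Its last assertion is a special case of a principle of Visintin (1984).

**Lemma 1.** *Problems B and B$^M$ have optimal controls. Suppose that Problem B has a unique optimal control $u^*$, and let $u_M$ be optimal for Problem B$^M$. Then $u_M\to u^*$ weakly in $L^2$, and the positions and headings converge uniformly. If $u^*$ is bang–bang, then $\|u_M-u^*\|_1\to0$.*

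**Proof.** The set $\mathcal U$ is weakly compact, and weak convergence of controls implies uniform convergence of $\theta$ and $x$. This gives existence. By Remark 1, $J_{\mu_M}\to J$ uniformly on feasible paths. Hence every weak accumulation point of $u_M$ is optimal and equals $u^*$. If $u^*$ is bang–bang, then $\kappa\|u_M-u^*\|_1=\int u^*(u^*-u_M)\,dt\to0$. $\square$

## 3. Instability of unsaturated controls

Fix $u^*\in\mathcal U$, with trajectory $(x^*,\theta^*)$, and put $\mathbf e^*=\mathbf e(\theta^*)$. For another control $u$, with trajectory $(x,\theta)$, write

$$w=u-u^*,\qquad\varphi=\theta-\theta^*,\qquad\xi=x-x^*.$$

Gradients and Hessians of $j$ and $J_\mu$ are taken with respect to the path $x$, using the $L^2$ inner product. We first show that the gradient at $x^*$ can be prescribed through the choice of targets.

**Lemma 2.** *There are $R\in(0,2v]$ and $L,\eta>0$, depending only on $\rho$ and $v$, with the following property. Let $g:[0,1]\times\Omega\to\mathbb R^2$ be real-analytic, with $|g|\le\eta$ and $\int g(t,\omega)\,dP=0$ for all $t$. Then there is a real-analytic $b$ such that, for $y(t,\omega)=x^*(t)+b(t,\omega)$:*

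*(a) $\nabla j(x^*,\omega)=g(\cdot,\omega)$.*

*(b) If $\mu$ is a probability measure, or $\mu=\mu_M$ for a convergent scheme and $M$ is large, then*

$$\begin{aligned}\|D^2J_\mu(x)\|&\le L&&\text{if }\|x-x^*\|_\infty\le2v,\\ D^2J_\mu(x)[\zeta,\zeta]&\ge L^{-1}\|\zeta\|_2^2&&\text{if }\|x-x^*\|_\infty\le R.\end{aligned}\tag{2}$$

*(c) $u^*$ is the unique optimal control of Problem B.*

**Proof.** Put $K(z)=-\rho(|z|^2)$, so that $j=\exp\int K(\xi-b)\,dt$. Since $\nabla^2K(0)=2|\rho'(0)|I$, the map $b\mapsto\nabla K(-b)$ has an analytic inverse $\Gamma$ near zero, with $\Gamma(0)=0$. For small $\eta$, the map

$$s\mapsto\int_0^1K\big(\Gamma(e^{-s}g(t,\omega))\big)\,dt$$

is a contraction of $[K(0)-1,K(0)+1]$ into its interior. Its fixed point $s(\omega)$ is analytic by the implicit function theorem. Set $b=\Gamma(e^{-s(\omega)}g)$. Then $j(x^*,\omega)=e^{s(\omega)}$, which gives (a). Also $|b|=O(\eta)$.

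Choose $R$ so that $\nabla^2K(z)\ge|\rho'(0)|I$ for $|z|\le2R$, and choose $\eta$ so that $|b|\le R$. We have

$$D^2j(x,\omega)[\zeta,\zeta]=j(x,\omega)\Big[\int\zeta^T\nabla^2K(\xi-b)\zeta\,dt+\Big(\int\nabla K(\xi-b)\cdot\zeta\,dt\Big)^2\Big],\tag{3}$$

and $e^{-\rho(0)}\le j\le1$. For suitable $L$, each $j(\cdot,\omega)$ therefore satisfies (2) with $L/2$ in place of $L$. This proves (b) for probability measures. For $\|\zeta\|_2\le1$ and $\|\xi\|_\infty\le2v$, the functions (3) are bounded and equicontinuous in $\omega$. Remark 1 then gives (b) for $\mu_M$.

By (a), $\nabla J(x^*)=0$. By (2), $x^*$ is thus the unique minimizer of $J$ among paths with $\|\xi\|_\infty\le R$. For any other feasible path, $|\dot\xi|\le2v$ and $\xi(0)=0$ show that $|\xi|\ge R/2$ on an interval of length $R/(4v)$. Hence $\int K(\xi)\,dt-K(0)$ is bounded below by a positive constant. For small $\eta$ it follows that $j(x,\omega)>j(x^*,\omega)$ for all $\omega$. The path determines the control, so (c) holds. $\square$

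We use the Gagliardo–Nirenberg inequality (Nirenberg, 1959) in the form

$$\|\dot z\|_r^2\le C\|z\|_2\big(\|\ddot z\|_q+\|z\|_2\big),\qquad(r,q)=(8/3,4)\text{ or }(4,\infty).\tag{4}$$

**Lemma 3.** *For every $u\in\mathcal U$,*

$$\mathbf e^*\cdot\dot\xi=-\frac{|\dot\xi|^2}{2v},\qquad\|\dot\xi\|_{8/3}^2\le C\|w\|_1^{1/4}\|\xi\|_2,\tag{5}$$

*where $C$ depends only on $v$ and $\kappa$. If $0<\tau\le1$ and $8\int_0^\tau|\varphi|\le\tau\int_0^\tau|w|$, then*

$$\Big(\int_0^\tau|w|\Big)^2\le32\operatorname{Var}_{[0,\tau]}(w)\int_0^\tau|\varphi|.\tag{6}$$

**Proof.** The identity follows from $|\dot x|=|\dot x^*|=v$. We have $|\ddot\xi|\le v|w|+v\kappa|\varphi|$, $\|\xi\|_\infty\le v\|\varphi\|_\infty\le v\|w\|_1$, and $|w|\le2\kappa$. Thus (4) gives the inequality in (5).

For (6), we may assume that $w$ is not zero almost everywhere on $[0,\tau]$. Divide $[0,\tau]$ into equal intervals $I$ of length $\ell$. If $w$ changes sign on $I$, then $|w|\le\operatorname{Var}_I(w)$ there. Otherwise $\varphi$ is monotone on $I$, and $\int_I|\varphi|\ge\ell^2\inf_I|w|/4$. In both cases

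$$\int_I|w|\le\ell\operatorname{Var}_I(w)+\frac4\ell\int_I|\varphi|.$$

Sum over $I$, with $\ell$ chosen between $8$ and $16$ times $\int_0^\tau|\varphi|\big/\int_0^\tau|w|$. $\square$

For a measure $\mu$ and a control $u$, define the position costate, the switching function, and the axial load by

$$\lambda(t)=\int_t^1\nabla J_\mu(x)(s)\,ds,\qquad\sigma(t)=v\int_t^1\lambda\cdot\mathbf n(\theta)\,ds,\qquad a=v\,\lambda\cdot\mathbf e(\theta).$$

The last assertion of the next lemma is the condition of Kelley (1964), proved here for measurable controls.

**Lemma 4.** *Suppose that $\mu$ satisfies (2). If $u$ and $u+\dot\psi$ belong to $\mathcal U$ and $\psi(0)=0$, then passing from $u$ to $u+\dot\psi$ changes the cost by at most*

$$\int\sigma\dot\psi\,dt-\frac12\int a\psi^2dt+\frac{Lv^2}2\Big\|\int_0^{\,\cdot}\psi\,\mathbf n(\theta)\,ds\Big\|_2^2+O(\|\psi\|_3^3).\tag{7}$$

*If $u$ is a local minimizer, then $u=-\kappa\operatorname{sign}\sigma$ almost everywhere on $\{\sigma\ne0\}$, and $|u|=\kappa$ almost everywhere on $\{a>0\}$.*

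**Proof.** Let $\Delta$ be the change of path. By (2), the cost changes by at most $\int\lambda\cdot\dot\Delta\,dt+L\|\Delta\|_2^2/2$. Substitute

$$\dot\Delta=v\psi\,\mathbf n(\theta)-\tfrac v2\psi^2\mathbf e(\theta)+O(|\psi|^3)$$

and integrate the linear term by parts to obtain (7). At a local minimizer, replace $\psi$ by $s\psi$ and let $s\downarrow0$. This gives $\int\sigma(\tilde u-u)\,dt\ge0$ for all $\tilde u\in\mathcal U$, which is the sign rule.

Every point of $\{a>0\}$ has a relatively open interval $I$ around it on which $a>Lv^2|I|$. Suppose that $E=I\cap\{|u|\le\kappa-\gamma\}$ has positive measure for some $\gamma>0$. Split $E$ into two sets of equal measure. Let $\dot\psi=\pm\gamma$ on these sets and $\dot\psi=0$ elsewhere. Then $\psi$ is nonzero and supported in the closure of $I$, and $\int\sigma\dot\psi\,dt=0$ by the sign rule. The squared norm in (7) is at most $|I|\|\psi\|_2^2$. Hence $s\psi$ lowers the cost for all small $s>0$, a contradiction. $\square$

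Let $\lambda^*$ denote the costate associated with $\mu$ and $u^*$. The following criterion applies when $\lambda^*$ is nearly parallel to the direction of travel and points forward on a sizeable set. Its constants do not depend on the magnitude $\delta$ of this costate.

**Proposition 1.** *For each $\gamma>0$ there are $\varepsilon,c,C>0$, depending only on $\gamma,v,\kappa,R,L$, with the following property. Suppose that $\mu$ satisfies (2) and that, for some $\delta>0$,*

$$\lambda^*(t)=T(t)\mathbf e^*(t)+\int_t^1h\,ds,\qquad\|T\|_4\le2\delta,\qquad\|h\|_2\le\varepsilon\delta.\tag{8}$$

*Suppose also that $S=\{T\ge\gamma\delta,\ |u^*|\le\kappa-\gamma\}$ has measure at least $\gamma$. Then:*

*(a) Every local minimizer $u$ of $J_\mu$ satisfies $\|u-u^*\|_1\ge c$.*

*(b) Every global minimizer with $\|\xi\|_\infty\le R$ and $\|\varphi\|_\infty\le1$ satisfies*

$$\|\xi\|_2\le C\delta,\qquad\|\varphi\|_2\le C\delta^{1/2},\qquad J_\mu(x^*)-J_\mu(x)\le C\delta^2.$$

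*If in addition $\delta\le c$, then $\operatorname{Var}(u-u^*)\ge c\,\delta^{-1/2}$.*

**Proof.** (a) Let $u$ be a local minimizer with $\|w\|_1<c$. For small $c$ we have $\|\xi\|_\infty\le R$ and $\|\varphi\|_\infty\le1$, so that $v|\varphi|\le2|\dot\xi|$. Moving $u$ toward $u^*$ moves the path in the direction $-\zeta$, where $\zeta(t)=v\int_0^t\varphi\,\mathbf n(\theta)\,ds$. Therefore

$$\langle\nabla J_\mu(x),\zeta\rangle\le0.\tag{9}$$

Taylor's formula gives $|\dot\zeta-\dot\xi|\le v\varphi^2/2$. By (5), $\|\zeta-\xi\|_2\le Cc^{1/4}\|\xi\|_2$. For small $c$, (2) then yields

$$\langle\nabla J_\mu(x)-\nabla J_\mu(x^*),\zeta\rangle\ge L^{-1}\|\xi\|_2^2-L\|\xi\|_2\|\zeta-\xi\|_2\ge\frac{\|\xi\|_2^2}{2L}.$$

On the other hand, $\mathbf e^*\cdot\dot\zeta=-v\varphi\sin\varphi$. By (8), Hölder's inequality, and (5),

$$|\langle\nabla J_\mu(x^*),\zeta\rangle|\le C\|T\|_4\|\dot\xi\|_{8/3}^2+\varepsilon\delta\|\zeta\|_2\le C(c^{1/4}+\varepsilon)\delta\|\xi\|_2.$$

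Together with (9), these estimates give $\|\xi\|_2\le C(c^{1/4}+\varepsilon)\delta$. If $c$ and $\varepsilon$ are small, the costate of $u$ consequently satisfies

$$|\lambda-T\mathbf e^*|\le\varepsilon\delta+L\|\xi\|_2\le\gamma\delta/4.$$

On $S$ we obtain $a/v\ge T\cos\varphi-\gamma\delta/4>0$. By Lemma 4, $|u|=\kappa$ almost everywhere on $S$, so $\|w\|_1\ge\gamma^2$. This is a contradiction if $c\le\gamma^2$.

(b) By (2), (5), and (8),

$$0\le J_\mu(x^*)-J_\mu(x)\le\frac1{2v}\int T|\dot\xi|^2dt+\varepsilon\delta\|\xi\|_2-\frac{\|\xi\|_2^2}{2L}\le C\delta\|\xi\|_2-\frac{\|\xi\|_2^2}{2L}.$$

This bounds $\|\xi\|_2$ and the cost difference, and (5) then bounds $\|\varphi\|_2$. The last claim follows from (a) and (6), after decreasing $c$. $\square$

## 4. Non-convergence for every scheme

A rule adapted to the problem can integrate any finite list of functions exactly. To defeat all rules, we need an infinite-dimensional space of loads $T$, each of which meets the hypotheses of Proposition 1 with the same $\gamma$. Lacunary series provide such a space. The following is a form of a classical estimate (Zygmund, 1959, Chapter V).

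**Lemma 5.** *Let $n\ge0$ be an integer and $s_k(t)=\sin(2^{n+k}\pi t)$ for $k\ge1$. Let $T=\sum c_ks_k$, where the $c_k$ are real and absolutely summable, and suppose that $\delta=(\sum c_k^2)^{1/2}>0$. Then $\|T\|_4\le2\delta$. Moreover, $T\ge\delta/16$ on at least the fraction $1/128$ of every dyadic interval of length $2^{-n}$.*

**Proof.** Let a bar denote the average over such an interval, which is a period of $T$. Then $\overline T=0$ and $\overline{T^2}=\delta^2/2$. The function $T$ is the imaginary part of $Z=\sum c_k\exp(i2^{n+k}\pi t)$. A sum of two powers of $2$ determines its terms up to order, so $\overline{T^4}\le\overline{|Z|^4}\le2\delta^4$.

Hölder's inequality gives $\overline{|T|}\ge(\overline{T^2})^{3/2}(\overline{T^4})^{-1/2}\ge\delta/4$, and hence $\overline{T_+}\ge\delta/8$. If $f$ is the fraction on which $T\ge\delta/16$, the Cauchy–Schwarz inequality gives $\delta/8\le\delta/16+\delta\sqrt{f/2}$. Thus $f\ge1/128$. $\square$

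**Theorem 1.** *Fix $v,\kappa$ and any $\rho,\Omega,p$ as in Assumption 1. Let $u^*\in\mathcal U$ be any control that is not bang–bang. There are a real-analytic function $b$ and constants $c,C>0$ such that the targets $y=x^*+b$ have the following properties.*

*(a) The unique optimal control of Problem B is $u^*$.*

*(b) For every probability measure $\mu\ne P$ on $\Omega$, every local minimizer $u$ of $J_\mu$ satisfies $\|u-u^*\|_1\ge c$.*

*(c) For every convergent scheme and all sufficiently large $M$, every local minimizer $u$ of Problem B$^M$ satisfies $\|u-u^*\|_1\ge c$. Moreover, there are positive numbers $\delta_M\to0$ such that, for large $M$, every optimal control $u_M$ and its path $x_M$ satisfy*

$$\|x_M-x^*\|_2\le C\delta_M,\qquad\operatorname{Var}(u_M-u^*)\ge c\,\delta_M^{-1/2}.$$

*The function $y$ is $C^1$, and it is real-analytic if $u^*$ is.*

**Proof.** Choose $\gamma_0>0$ such that $A=\{|u^*|\le\kappa-\gamma_0\}$ has positive measure. By the Lebesgue density theorem, some dyadic interval $I$, of length $2^{-n}$, satisfies $|I\setminus A|\le|I|/256$. Put $\gamma=\min(\gamma_0,2^{-n}/256)$. Take $\varepsilon$ from Proposition 1 and $s_k$ from Lemma 5.

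The functions $s_k\mathbf e^*$ are Lipschitz. Hence there are $\mathbb R^2$-valued polynomials $g_k$ such that

$$h_k=g_k+\frac d{dt}(s_k\mathbf e^*)\quad\text{satisfies}\quad\|h_k\|_2\le\varepsilon2^{-k}.$$

List the nonconstant monomials in $\omega$ by increasing degree, subtract from each its $P$-mean, and call the results $m_1,m_2,\dots$. Define

$$g(t,\omega)=\sum_{k\ge1}\eta_k\,m_k(\omega)\,g_k(t).\tag{10}$$

Choose the numbers $\eta_k>0$ so small that the series converges absolutely and uniformly on compact subsets of $\mathbb C^{1+d}$, its absolute sum is at most $\eta$ on $[0,1]\times\Omega$, and $\sum\eta_k\sup_\Omega|m_k|<\infty$. Lemma 2 provides $b$ and proves (a).

For a finite signed measure $\mu$, put

$$c_k=\eta_k\int m_k\,d\mu,\qquad\delta(\mu)=\Big(\sum c_k^2\Big)^{1/2}.$$

By the Stone–Weierstrass theorem, $\delta(\mu)=0$ only if $\mu=\mu(\Omega)P$. Lemma 2(a) gives $\nabla J_\mu(x^*)=\sum c_kg_k$. Since $s_k(1)=0$, the representation in (8) holds with

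$$T=\sum c_ks_k,\qquad h=\sum c_kh_k,\qquad\|h\|_2\le\varepsilon\sum2^{-k}|c_k|\le\varepsilon\,\delta(\mu).$$

Suppose that $\delta(\mu)>0$. By Lemma 5, $\|T\|_4\le2\delta(\mu)$, and $T\ge\delta(\mu)/16$ on a subset of $I\cap A$ of measure at least $|I|/256$. Proposition 1 therefore applies to every $\mu$ that satisfies (2) and is not a multiple of $P$. This proves (b).

For large $M$, the measure $\mu_M$ satisfies (2) and is nonzero. It is finitely supported, so it is not a multiple of $P$. Thus $\delta_M=\delta(\mu_M)>0$. Remark 1 and dominated convergence give $\delta_M\to0$. By Lemma 1, optimal controls meet the conditions of Proposition 1(b) for large $M$. This proves (c). The last statement holds because $x^*$ is $C^1$, and is analytic if $u^*$ is. $\square$

Part (b) is not asymptotic. After normalization, it covers every nonzero discrete measure with nonnegative masses, and in particular every Monte Carlo sample. Combined with Lemma 1, the theorem identifies the controls for which accumulation points are guaranteed.

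**Corollary 1.** *Fix $v,\kappa,\rho,\Omega,p$. For $u^*\in\mathcal U$, the following are equivalent.*

1. *The control $u^*$ is bang–bang.*
2. *Whenever $C^1$ targets make $u^*$ the unique optimal control, the optimal controls of every convergent scheme converge to $u^*$ in $L^1$.*
3. *Whenever $C^1$ targets make $u^*$ the unique optimal control, some convergent scheme has optimal controls with an almost everywhere convergent subsequence.*

**Proof.** Lemma 1 shows that 1 implies 2. Convergent schemes exist, so 2 implies 3. An almost everywhere convergent subsequence converges in $L^1$, and its limit is $u^*$ by Lemma 1. If $u^*$ is not bang–bang, the targets of Theorem 1 exclude this. $\square$

For the problems of Theorem 1, the hypothesis of Theorems 1–3 of Phelps et al. (2014) therefore fails under every scheme they allow. So do the $L^1$ variant in their Remark 3 and the variation bound in their Corollary 1. The variation can in fact grow at any prescribed speed, even when $u^*\equiv0$ and all the data are analytic.

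**Corollary 2.** *Let $\Omega=[0,1]$, let $p$ be a polynomial, and let $u^*\equiv0$. Given any sequence of numbers $V_M$, the targets in Theorem 1 can be chosen so that, under the $M$-node Legendre–Gauss–Lobatto (LGL) rule, $\operatorname{Var}(u_M)\ge V_M$ for all large $M$.*

**Proof.** The rule has positive weights and is exact up to degree $2M-3$. For $M\ge\deg p+3$, it follows that $\mu_M$ is a probability measure and $c_k=0$ for $k\le M$. Since $|m_k|\le1$, we have $\delta_M\le\sum_{k>M}\eta_k$. The numbers $\eta_k$ in (10) can be decreased freely without changing $c$. $\square$

## 5. Application to targets of constant velocity

The series (10) is needed to defeat all rules at once. For the LGL rule, much simpler targets suffice, and the exponent $1/2$ in Proposition 1 is attained away from the final time.

Let $\Omega=[0,1]$, and let $p(\omega)=20\omega^3(1-\omega)$ be the Beta(4,2) density. We may take $v=150$, $\kappa=50$, and the Poisson scan rate, as in Section 5 of Phelps et al. (2014), but any choice allowed by Assumption 1 will do. Apply Lemma 2 with $u^*\equiv0$ and

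$$g(t,\omega)=\frac\eta2\Big(\int_0^1e^{s}p(s)\,ds-e^\omega\Big)(1,0).$$

The map $\Gamma$ preserves the first coordinate axis. Hence the targets have the form

$$y(t,\omega)=(vt+b_1(\omega),\,0),\tag{11}$$

with $b_1$ analytic. They travel along a line at the searcher's speed, with an uncertain initial position. Below, $\asymp$ means that the ratio lies between positive constants independent of $M$.

**Theorem 2.** *For the targets (11), the unique optimal control of Problem B is $u^*\equiv0$. Let $\mu_M$ be given by the $M$-node LGL rule, and fix $\tau\in(0,1)$. For all large $M$, every optimal control of Problem B$^M$ agrees almost everywhere on $[0,\tau]$ with a step function taking the values $\pm\kappa$. Its number of switches on $[0,\tau]$ satisfies*

$$N_M\asymp M^{-11/4}\,(8M/e)^M.$$

**Proof.** The first assertion is Lemma 2(c). We divide the rest into four steps.

*Step 1: the integration error.* We have $\nabla J_{\mu_M}(x^*)=(\delta_M,0)$, where $\delta_M$ is the LGL sum of $f$, the first component of $pg$. The integral of $f$ is zero. The Lobatto remainder formula (Abramowitz & Stegun, 1964, 25.4.32), rescaled to $[0,1]$, gives

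$$\delta_M=\frac{M(M-1)^3((M-2)!)^4}{(2M-1)((2M-2)!)^3}\,f^{(2M-2)}(\omega_M)$$

for some $\omega_M\in[0,1]$. Since $p^{(4)}=-480$, Leibniz's rule shows that $f^{(n)}(\omega)=\frac\eta2e^\omega\big(480\binom n4+O(n^3)\big)$. Thus $\delta_M>0$ for large $M$, and Stirling's formula gives

$$\delta_M\asymp\frac{M^6\,16^{-M}}{(2M)!},\qquad\delta_M^{-1/2}\asymp M^{-11/4}(8M/e)^M.$$

Write $\delta=\delta_M$. It remains to establish the step structure and to prove $N_M\asymp\delta^{-1/2}$.

Proposition 1 applies with $T=\delta(1-t)$, $h=0$, and $\gamma=\min(1/2,\kappa)$. Together with Lemma 1, (2), and (4), it shows that optimal trajectories satisfy

$$\|\theta\|_\infty\to0,\qquad\|\xi\|_2+\|\dot\xi\|_4^2+\|\nabla J_{\mu_M}(x)\|_2+\|\lambda\|_\infty\le C\delta.\tag{12}$$

*Step 2: the axial load is positive.* We claim that there is $c_\tau>0$ such that, for large $M$ and every optimal control,

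$$a\ge c_\tau\delta\quad\text{on }[0,\tau].\tag{13}$$

It suffices to show that any sequence of optimal controls with $M\to\infty$ has a subsequence along which $a/\delta$ converges uniformly to a continuous function that is positive on $[0,1)$.

Write $\xi=(\xi_1,\xi_2)$ and put

$$q_M=-\frac{\dot\xi_1}\delta=(1+o(1))\frac{\dot\xi_2^2}{2v\delta}.$$

By (12), along a subsequence, $q_M$ converges weakly in $L^2$ to some $q\ge0$, and $\delta^{-2}\xi_2^2\,dt$ converges weakly to a measure $\nu$ on $[0,1]$. Then $\xi_1/\delta\to-Q$ uniformly, where $Q(t)=\int_0^tq$.

By (3) and (11), there are $H_1,H_2>0$ and $H_0\ge0$ such that

$$D^2J(x^*)[\zeta,\zeta]=H_1\int\zeta_1^2+H_2\int\zeta_2^2+H_0\Big(\int\zeta_1\Big)^2.$$

By Remark 1, $D^2J_{\mu_M}(x)$ tends to this form in norm as $M\to\infty$ and $x\to x^*$ uniformly. Hence $\delta^{-2}(J_{\mu_M}(x)-J_{\mu_M}(x^*))$ tends to

$$E(q,\nu)=-\int Q+\frac{H_1}2\int Q^2+\frac{H_0}2\Big(\int Q\Big)^2+\frac{H_2}2\nu([0,1]).$$

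For the same reason, and by (12), $a/(v\delta)$ tends uniformly to

$$\Lambda(t)=\int_t^1\Big(1-H_1Q(s)-H_0\int_0^1Q\Big)ds.$$

Let $\chi:[0,1]\to[0,1]$ be smooth. We compare the optimal path with the path whose second coordinate is $\tilde\xi_2=r_M\chi\xi_2$ and whose heading is $\arcsin(\dot{\tilde\xi}_2/v)$. The second derivative of $\chi\xi_2$ is at most $v\kappa+o(1)$ in absolute value, and the new heading tends uniformly to zero. The new path is therefore feasible for suitable $r_M\to1$.

By (12), $-\dot{\tilde\xi}_1/\delta=\chi^2q_M+o(1)$ in $L^1$. Optimality thus gives $E(q,\nu)\le E(\chi^2q,\chi^2\nu)$. Take $\chi^2=1-s\phi$, with $\phi\ge0$ smooth and compactly supported in $(0,1)$, and let $s\downarrow0$. We obtain

$$\frac{H_2}2\int\phi\,d\nu\le\int\phi\,\Lambda q\,dt.\tag{14}$$

In the other direction, integration by parts gives

$$\int\phi\,\dot\xi_2^4=-3\int\phi\,\xi_2\dot\xi_2^2\ddot\xi_2-\int\dot\phi\,\xi_2\dot\xi_2^3.$$

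The last integral is $o(\delta^2)$ by (12). Since $|\ddot\xi_2|\le v\kappa$, Young's inequality yields $\int\phi\,\dot\xi_2^4\le9v^2\kappa^2\int\phi\,\xi_2^2+o(\delta^2)$. By weak lower semicontinuity, $4\int\phi q^2\le9\kappa^2\int\phi\,d\nu$. With (14), this shows that $q\le C\Lambda_+$ almost everywhere. As $\ddot\Lambda=H_1q$, we have

$$0\le\ddot\Lambda\le C\Lambda_+,\qquad\Lambda(1)=0.$$

Suppose that $\dot\Lambda(1)\ge0$. Then $\Lambda_+(t)\le C\int_t^1\Lambda_+$, so $\Lambda_+=0$ by Gronwall's inequality. This forces $q=0$ and hence $\Lambda=1-t$, a contradiction. Thus $\dot\Lambda(1)<0$, and convexity gives $\Lambda>0$ on $[0,1)$. This proves (13).

*Step 3: the lower bound.* By (13) and Lemma 4, $|u|=\kappa$ almost everywhere on $[0,\tau]$. Since $\|\theta\|_1\le C\delta^{1/2}$, inequality (6) shows that $\operatorname{Var}_{[0,\tau]}(u)$ is at least a constant multiple of $\delta^{-1/2}$.

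*Step 4: the upper bound.* We vary switching times to second order, in the spirit of Agrachev and Gamkrelidze (1990). The switching function satisfies

$$\ddot\sigma=F+au,\qquad F=v\,\nabla J_{\mu_M}(x)\cdot\mathbf n(\theta).$$

Because $b$ does not depend on time, the time derivative of $\nabla J_{\mu_M}(x)$ is bounded by $C|\dot\xi|$. By (12), $\operatorname{Var}(F)\le C\delta^{1/2}$. For a small constant $\beta$, fixed below, we can therefore divide $[0,\tau]$ into $O(\delta^{-1/2})$ intervals $I$ of length at most $\ell=\beta\delta^{1/2}$, on each of which $F$ oscillates by at most $\kappa c_\tau\delta$.

By (13), either $F\ge-\kappa a/2$ throughout $I$, or $F\le\kappa a/2$ throughout $I$. We treat the first case. The second follows by reversing the signs of $\sigma$, $u$, and $F$.

On $I\cap\{\sigma<0\}$ we have $u=\kappa$ and $\ddot\sigma>0$. A component of $\{\sigma<0\}$ whose closure lies in the interior of $I$ thus has $\dot\sigma<0$ at its left end and $\dot\sigma>0$ at its right end. Both ends are isolated switching times.

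Suppose that there are three such components. Let $G_1$ and $G_2$ be the two intervals between them, and put

$$\psi_0=\frac{1_{G_1}}{|G_1|}-\frac{1_{G_2}}{|G_2|}.$$

Shifting the four switching times at the ends of $G_1$ and $G_2$ produces an admissible heading perturbation $\psi_s=O(s)$ that equals $s\psi_0$ outside a set of measure $O(s)$. A shift at time $t$ that changes $\psi_s$ by $z$ has length $|z|/(2\kappa)$, and contributes $|\dot\sigma(t)|z^2/(4\kappa)+o(z^2)$ to $\int\sigma\dot\psi_s$. The sum of $|\dot\sigma|$ at the two ends of $G_i$ is

$$-\int_{G_i}(F+au)\,dt\le\frac{3\kappa}2\int_{G_i}a\,dt.$$

The function $\int_0^t\psi_0\,\mathbf n(\theta)$ vanishes before $I$. Its modulus is at most $2$ on $I$ and at most $\kappa\ell$ after $I$. Dividing (7) by $s^2$ and letting $s\to0$, we obtain from optimality

$$0\le-\frac18\sum_{i=1}^2\frac1{|G_i|^2}\int_{G_i}a\,dt+\frac{Lv^2}2(4\ell+\kappa^2\ell^2)\le-\frac{c_\tau\delta}{4\ell}+C\ell.$$

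This is impossible if $\beta$ is small enough.

Hence at most four components of $\{\sigma<0\}$ meet the interior of $I$. On $\{\sigma>0\}$ we have $u=-\kappa$. Almost everywhere on $I\cap\{\sigma=0\}$ we have $\ddot\sigma=0$, so $u=-F/a\le\kappa/2$, and Step 3 gives $u=-\kappa$ there too. Thus $u$ has at most eight switches inside $I$. Summing over the intervals gives $N_M\le C\delta^{-1/2}$, and Step 3 gives the matching lower bound. $\square$

In this example the number of switches is of the order of the inverse square root of the integration error. The high accuracy of the LGL rule is what makes the number so large. Observing bang–bang solutions of Problem B$^M$ thus shows neither that their variation is bounded nor that the solution of Problem B is bang–bang.

**Remark 2.** These results concern exact minimizers and do not contradict the conditional theorems of Phelps et al. (2014). States and optimal values converge, and $u^*$ itself is within $C\delta_M^2$ of optimal for Problem B$^M$. Our instances are also degenerate in the sense that the costate of Problem B vanishes along $x^*$. We make no claim that they are generic.

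## 6. Conclusions

For search by a Dubins vehicle with a unique optimal control, convergence of the discretized controls is guaranteed over all target models exactly when that control is bang–bang. Every other control is the unique solution of a problem for which no convergent scheme produces an accumulation point of optimal controls, or even local minimizers that approach the solution. Neither analytic data nor nodes adapted to the problem remove the obstruction. A general convergence theorem must therefore weaken the topology on controls, accept inexact minimizers, or add a condition such as regularization or growth. We have not determined the number of switches in Theorem 2 up to the final time $t=1$.
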